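# Fuzzy States That Are Stable at Every Precision: Automata, Recurrent Neural Networks, and Analog Memory under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network that represents fuzzy states directly must hold graded values for arbitrarily long times. The standard mechanisms either drift under arbitrarily small noise (continuous attractors) or round to a resolution fixed by the design (discrete attractors). We show that both defects can be avoided at once. We construct one network with 50 state neurons and the following property: for every $\varepsilon>0$ there is an $\eta>0$ such that any $v\in[0,1]$, written into one neuron, is held forever with error at most $\varepsilon$ under adversarial perturbations of size at most $\eta$ per step. The network does not depend on $v$, $\varepsilon$ or $\eta$. It uses rectified linear neurons, real second-order weights, and several layers per time step.

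In the same model, we represent every fuzzy finite-state automaton with crisp input symbols and max-min, max-product or max-Łukasiewicz composition. The representation has polynomial size, accepts an arbitrary fuzzy start state, and is stable in the same sense. We also prove that networks of the usual neurons cannot achieve these results by settling to fixed points. Our main tool is an oscillating network of fixed size that detects an arbitrary open subset of a square. The results are qualitative: the tolerance $\eta$ is very small, and we give no rate.

## 1 Introduction

### 1.1 Motivation

Omlin, Giles and Thornber [13] asked for recurrent networks that represent fuzzy finite-state automata (FFAs) directly and stably. Memberships should be neuron activations, transition weights should be network parameters, and the answer should remain correct however long the network runs. In their construction, a neuron carries approximately either zero or the weight of the most recent transition. Only finitely many values occur, and fixed points of the discriminant function protect them.

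The memberships that an FFA accumulates along a string are harder to protect. Under max-product composition, one state can take infinitely many values. If the start state is fuzzy, any number in $[0,1]$ may have to be remembered. An equivalence between FFAs and noisy networks therefore depends on a more basic question: *can a finite network hold a real number forever, with an error that tends to zero with the noise?*

### 1.2 Background

Deterministic automata have stable encodings in second-order networks [12]. An FFA can be made deterministic, exactly in the max-min case [14] and approximately in others [8], and then encoded. The approximate route needs a new network for each accuracy. At a fixed noise level, bounded analog systems recognize only regular languages [3, 9]. This leaves open whether one network can serve all noise levels. Some restriction on the noise is needed, since Gaussian noise destroys even finite-state memory [10].

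Graded values are usually stored on a continuum of fixed points [18], along which noise can move the state freely. The alternative is to restore the value to a finite set of levels, by bistable units [7] or periodic refresh [4]. Ságodi et al. [16] bound the error of perturbed continuous attractors by a quantity that grows linearly with time. Park et al. [15] store information in quasi-periodic oscillations, which survive parameter changes, although their phases can drift. Zhang and Xu [21] show that uncountably many states cannot be decoded exactly at a fixed noise radius, and they control drift through external observations. Smooth maps can have infinitely many attractors [11], but this alone gives no way to write and read a continuum of values. We know of no earlier finite network that answers the question above.

Several of our ideas have precedents. Our noisy runs are the pseudo-orbits of Conley's theory [5]. Storing infinitely many instructions in a real weight goes back to Siegelmann and Sontag [19]. Choosing a rotation number through rapidly converging rationals is familiar from Anosov and Katok [2], and prescribing a cosine along a lacunary sequence is a classical device. Abadie, Hutter and Bölcskei [1] also fix one network for all accuracies; they gain accuracy from running time, in the absence of noise.

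### 1.3 Overview of Paper

We work with second-order rectified linear networks that have real weights and several layers per step. Noise is bounded and adversarial. We prove the following.

1. One network is a stable analog memory for all of $[0,1]$ (Theorem 6.1).
2. An FFA with $N$ states, $m$ transitions, crisp inputs and one of the three basic compositions has a stable representation of size $O(N(N+m))$ (Theorem 6.2).
3. With logistic neurons, one architecture reaches every accuracy, provided its weights and affine scaling may depend on the accuracy (Corollary 6.1).
4. A fixed architecture of the usual neurons has a positive accuracy floor if it holds values at fixed points or on cycles of a given period (Theorem 3.1).

Sections 2 and 3 give the definitions and the accuracy floor. Section 4 constructs detectors for open sets, and Section 5 assembles them into networks. Stability is proved in Section 6. Section 7 discusses limitations and open questions.

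## 2 Fuzzy Finite-State Automata

Throughout, $x\otimes y$ is one of the three basic t-norms: $\min(x,y)$, $xy$, or $\max(0,x+y-1)$. Each is associative, monotone and 1-Lipschitz in either argument. Each satisfies $x\otimes y\le x$ and $x\otimes 1=x$. For the minimum, the following model goes back to Santos [17].

**Definition 2.1** *An FFA has states $1,\dots,N$, a finite alphabet $\Sigma$, and transition weights $\theta_a(i,j)\in[0,1]$ for $a\in\Sigma$. We write $m$ for the number of nonzero weights. Given a start state $R\in[0,1]^N$ and a string $a_1a_2\dots$, the state memberships are*
$$\mu_j(0)=R_j,\qquad \mu_j(t)=\max_i\ \mu_i(t-1)\otimes\theta_{a_t}(i,j).$$

For example, take one state, $R=1$, the product, $\theta_a=1/2$ and $\theta_b=1$. After the string $a^ib^t$, the membership is $2^{-i}$. Each of these infinitely many values must be held for arbitrarily long.

Let $W_{ij}(t)$ be the value of $\mu_j(t)$ when $R$ is the $i$-th unit vector. Associativity and monotonicity give
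$$\mu_j(t)=\max_i\ R_i\otimes W_{ij}(t).\tag{1}$$
Let $C$ consist of $0$, $1$ and all finite $\otimes$-products of transition weights. Then $W_{ij}(t)\in C$.

**Lemma 2.1** *For every $\varepsilon>0$, the set $C\cap[\varepsilon,1]$ is finite.*

Proof: For the minimum, $C$ is finite. For the other two t-norms, a product that is at least $\varepsilon$ has boundedly many factors smaller than 1. □

## 3 Representation of Fuzzy States

### 3.1 Preliminaries

A *second-order neuron* applies a discriminant function to a polynomial of degree at most two in its inputs. Our constructions use the rectifier $u_+=\max(u,0)$ and the identity, which equals $u_+-(-u)_+$. A *circuit* is a feedforward arrangement of neurons. Its *size* is the number of neurons and nonzero weights. Products, absolute values, minima, maxima and clipping to an interval have circuits of constant size.

A *recurrent network* has a vector $s$ of state neurons. Once per input symbol $a$, a circuit replaces $s$ by $F(s,a)$. The symbol is presented by setting an input neuron $E_a$ to 1 and the others to 0. Distances are measured in the maximum norm.

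**Definition 3.1** *An $\eta$-run is a sequence $s_0,s_1,\dots$ such that $s_0$ is within $\eta$ of the prescribed initial state and $\|s_t-F(s_{t-1},a_t)\|\le\eta$ for all $t\ge 1$.*

Our networks have bounded runs for small $\eta$. Small errors in all their neurons and weights, whether constant or varying in time, therefore also produce $\eta$-runs.

**Definition 3.2** *Let a network have state neurons $x_1,\dots,x_N$, and let its initial state be an affine function of $R$. It* stably represents *an FFA if for every $\varepsilon>0$ there is an $\eta>0$ such that*
$$|x_j(t)-\mu_j(t)|\le\varepsilon$$
*for all $R$, all strings, all $\eta$-runs, and all $j$ and $t$.*

*An input-free network is a* stable analog memory *if the corresponding bound $|x(t)-v|\le\varepsilon$ holds for a neuron $x$ initialized to an arbitrary $v\in[0,1]$. The other initial values must not depend on $v$.*

The network is chosen before $\varepsilon$, so it must be exact when there is no noise.

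We write $o(1)$ for a quantity that tends to zero with $\eta$, uniformly over start states, strings, runs and times. Statements made "for small $\eta$" are uniform in the same way.

### 3.2 Limits of Fixed Point Representations

Call a discriminant function *tame* if it is continuous and definable in the real field with exponentiation. The rectifier, the logistic function, tanh and the Gaussian are tame.

This structure is o-minimal [20]. Consequently, in any definable family of sets, the number of path components is bounded independently of the parameters [6, Chapters 3 and 6].

**Theorem 3.1** *Fix an architecture with tame discriminant functions and an integer $p\ge1$. There is an integer $q\ge 1$ with the following property. Choose any weights, any constant input and any continuous readout, and let $F$ be the update map. Suppose that states $s^0,\dots,s^q$ and numbers $v_0,\dots,v_q$ satisfy two conditions:*

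1. *for some $\eta>0$, every $\eta$-run from $s^i$ keeps the readout within $\varepsilon$ of $v_i$;*
2. *the exact orbit of each $s^i$ has a limit point fixed by $F^p$.*

*Then $|v_i-v_j|\le2\varepsilon$ for some $i\ne j$.*

Proof: Let $q$ bound the number of path components of $\{s:F^p(s)=s\}$ over all weights. Two of the limit points, say $w_i$ and $w_j$, lie in the same component.

A run from $s^i$ can land exactly on $w_i$ by one perturbation. It can then follow a path from $w_i$ to $w_j$, advancing by at most $\eta$ at every $p$-th step. The readout at $w_j$ is thus within $\varepsilon$ of $v_i$. By continuity it is also within $\varepsilon$ of $v_j$. □

Taking $v_i=i/q$ gives the floor $\varepsilon\ge1/(2q)$ for analog memory. Taking $v_i=2^{-i}$ gives $\varepsilon\ge2^{-q-1}$ for the example of Section 2. Applying the theorem for each $p$ shows that, in a tame stable analog memory, only countably many values can have an orbit with a periodic limit point. We therefore turn to aperiodic motion.

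## 4 Detectors for Open Sets

### 4.1 Preliminaries

Let $K=[-3,3]^2$. A *segment* is a compact horizontal or vertical line segment. We will prove the following theorem.

**Theorem 4.1** *For every open set $O\subset\mathbb R^2$ contained in $K$, there are an input-free network with 12 state neurons and a circuit, both of size bounded by an absolute constant, with the following properties. From the state at time $t$ and a point $z\in K$, the circuit computes a number $P_t(z)\ge0$ such that:*

**(D1)** *For small $\eta$, every $\eta$-run satisfies $P_t(z)\le\frac12\operatorname{dist}(z,\mathbb R^2\setminus O)+O(\eta)$ for all $t$ and $z$.*

**(D2)** *For every segment $\sigma\subset O$ there are an open set $U$ with $\sigma\subset U\subset O$, a number $\kappa>0$ and an integer $T$ such that the following holds for small $\eta$. In every $\eta$-run, any $T$ consecutive times include one at which $P_t\ge\kappa$ throughout $U$.*

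We call this a *detector* for $O$, and we call the times in (D2) *firing times*.

The detector consists of an oscillator and five contracting filters. Whenever the phase passes near zero, the filters produce the coefficients of a quadratic polynomial that is nonpositive outside $O$. Closer passes select later polynomials from an infinite list. The phase stores no data, so its drift is harmless.

### 4.2 Programming the Frequencies

For $z=(x,y)$, put $(f_1,\dots,f_5)=(1,x,y,x^2,y^2)$. Then $\sum_j|f_j|\le25$ on $K$.

Consider the linear combinations of the $f_j$ that have rational coefficients in $[-1,1]$ and are negative on $K\setminus O$. List them as $\psi_2,\psi_3,\dots$, each occurring infinitely often. By compactness, we can choose $\varepsilon_k\in(0,1]$ decreasing to zero such that
$$\psi_k\le-\varepsilon_k\quad\text{on }K\setminus O.$$

For each segment $\sigma\subset O$, some member of the list is positive on $\sigma$. To see this, enclose $\sigma$ in the interior of a thin closed axis-parallel ellipse contained in $O$. Then scale and slightly perturb the defining polynomial of the ellipse.

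Set $(n_0,p_0)=(0,-1)$, $(n_1,p_1)=(1,0)$, and
$$(n_{k+1},p_{k+1})=A_k(n_k,p_k)-(n_{k-1},p_{k-1}),\qquad k\ge1.$$
Choose the integers $A_k$ so large that $n_{k+1}\ge1000\,n_k/\varepsilon_{k+1}$. Since $2^j\ge j+1$ for integers $j\ge0$, we obtain for $k\ge2$
$$\frac{n_k}{n_{k+1}}\le\frac{\varepsilon_k}{1000},\qquad 2^{-(n_k-n_{k-1})}\le\frac{\varepsilon_k}{1000}.\tag{2}$$

By induction, $n_kp_{k+1}-n_{k+1}p_k=1$. Hence $p_k/n_k$ increases to a limit $\xi$, and for $k\ge1$
$$\rho_k:=n_k\xi-p_k=n_k\sum_{j\ge k}\frac1{n_jn_{j+1}}\in\Big[\frac1{n_{k+1}},\frac2{n_{k+1}}\Big].$$
Thus $0<\rho_{k+1}\le\rho_k/2$, which also shows that $\xi$ is irrational. We write $\{\cdot\}$ for the fractional part, so $\{n_k\xi\}=\rho_k$.

**Lemma 4.1** *Let $k\ge2$ and $n\ge1$. If $\{n\xi\}<\rho_{k-1}$, then $n=n_k$ or $n\ge2n_k-n_{k-1}$.*

Proof: By the determinant identity, there are integers $u,w$ with $(n,\lfloor n\xi\rfloor)=u(n_k,p_k)-w(n_{k-1},p_{k-1})$. Then
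$$0<u\rho_k-w\rho_{k-1}<\rho_{k-1}.$$
Suppose $w<0$. The upper bound forces $u<0$. Then $n\ge1$ forces $|w|>|u|$, which violates the upper bound.

So $w\ge0$, and the lower bound gives $u>w$. If $u=1$, then $n=n_k$. If $u\ge2$, then $n\ge un_k-(u-1)n_{k-1}\ge2n_k-n_{k-1}$. □

**Lemma 4.2** *There are real numbers $\omega_1,\dots,\omega_5$ such that the polynomials $\chi_n=\sum_j\cos(n\omega_j)f_j$ satisfy $|\chi_{n_k}-\psi_k|\le\varepsilon_k/4$ on $K$ for all $k\ge2$.*

Proof: Fix $j$. Choose $\omega^{(2)},\omega^{(3)},\dots$ successively so that $\cos(n_k\omega^{(k)})$ is the $j$-th coefficient of $\psi_k$. By periodicity, we can arrange $|\omega^{(k+1)}-\omega^{(k)}|\le\pi/n_{k+1}$.

The limit $\omega_j$ is within $2\pi/n_{k+1}$ of $\omega^{(k)}$. By (2), the error in each coefficient is at most $2\pi\varepsilon_k/1000$. Finally, $25\cdot2\pi/1000<1/4$. □

### 4.3 Properties of the Detector

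Put $\alpha=\pi\xi=\pi\rho_1$, so that $0<\alpha<\pi/3$. Put $\beta_n=\pi\{n\xi\}$ and
$$S(\varphi,z)=\sum_{n\ge1}2^{-n}\chi_n(z)\,\big(\sin(\varphi-\beta_n)\big)_+ .$$

**Lemma 4.3** *If $\varphi\in[0,\alpha]$ and $z\in K\setminus O$, then $S(\varphi,z)\le0$. For every segment $\sigma\subset O$, there is a $\varphi\in(0,\alpha)$ such that $S(\varphi,\cdot)>0$ on $\sigma$.*

Proof: Let $G(s,z)=\sum_{n:\,\beta_n<s}2^{-n}\chi_n(z)$. For $\varphi\in[0,\alpha]$, termwise integration gives
$$S(\varphi,z)=\int_0^\varphi\cos(\varphi-s)\,G(s,z)\,ds,\tag{3}$$
and the cosine lies in $[1/2,1]$.

The intervals $(\pi\rho_k,\pi\rho_{k-1}]$ with $k\ge2$ partition $(0,\alpha]$. For $s$ in the $k$-th interval, the sum defining $G$ contains the index $n_k$. By Lemma 4.1, its other indices are at least $2n_k-n_{k-1}$. Lemma 4.2 and (2) now give
$$|2^{n_k}G(s,z)-\psi_k(z)|\le\varepsilon_k/4+50\cdot2^{-(n_k-n_{k-1})}\le\varepsilon_k/2.\tag{4}$$
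Hence $G\le0$ for $z\in K\setminus O$. This proves the first claim.

For the second, take a listed polynomial $\psi$ with $\psi\ge c>0$ on $\sigma$. Choose $k\ge3$ with $\psi_k=\psi$ and $\varepsilon_k\le c$. Let $\varphi=\pi\rho_{k-1}$ and $z\in\sigma$.

By (4), we have $G\ge c\,2^{-n_k}/2$ on $(\pi\rho_k,\varphi]$, an interval of length at least $\varphi/2$. For $s\le\pi\rho_k$, Lemma 4.1 shows that all indices are at least $n_{k+1}$. There, $|G|\le50\cdot2^{-n_{k+1}}\le c\,2^{-n_k}/20$. By (3),
$$S(\varphi,z)\ge c\,\varphi\,2^{-n_k}\left(\tfrac18-\tfrac1{20}\right)>0.\qquad\square$$

We now prove Theorem 4.1. Define
$$P^\circ(z,\varphi)=\tfrac1{28}\,(\sin\varphi)_+\,\big(\sin(\alpha-\varphi)\big)_+\,\big(S(\varphi,z)\big)_+ .\tag{5}$$
The product of the two sine factors is positive exactly when $\varphi\in(0,\alpha)$ modulo $2\pi$. So $P^\circ$ vanishes for $z\in K\setminus O$.

The coefficient of each $f_j$ in $S$ has absolute value at most 1. Hence $S$ is 14-Lipschitz in $z$ on $K$, and $P^\circ$ is $\frac12$-Lipschitz. Since the boundary of $O$ lies in $K\setminus O$,
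$$P^\circ(z,\varphi)\le\tfrac12\operatorname{dist}(z,\mathbb R^2\setminus O).\tag{6}$$

It remains to generate $S$ with finitely many neurons. Since $\beta_n\equiv n\alpha\pmod\pi$,
$$\big(\sin(\varphi-\beta_n)\big)_+=\tfrac12|\sin(\varphi-n\alpha)|+\tfrac12\sin(\varphi-\beta_n).$$
Put $\lambda_j=e^{i\omega_j}/2$ and $Z_j(\varphi)=\sum_{n\ge1}\lambda_j^n|\sin(\varphi-n\alpha)|$. The coefficient of $f_j$ in $S$ is then $\frac12\operatorname{Re}Z_j(\varphi)$ plus a fixed linear combination of $\cos\varphi$ and $\sin\varphi$. The function $Z_j$ is 1-Lipschitz and satisfies
$$Z_j(\varphi+\alpha)=\lambda_j\big(Z_j(\varphi)+|\sin\varphi|\big).$$

The network has six complex state variables $w,\zeta_1,\dots,\zeta_5$, hence 12 real ones. It starts from $w=1$ and $\zeta_j=Z_j(0)$, and updates simultaneously by
$$w\leftarrow e^{i\alpha}\,w\,\frac{3-|w|^2}{2},\qquad \zeta_j\leftarrow\lambda_j\big(\zeta_j+|\operatorname{Im}w|\big).$$
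The circuit evaluates (5) with $\operatorname{Re}w$, $\operatorname{Im}w$ and $\zeta_j$ in place of $\cos\varphi$, $\sin\varphi$ and $Z_j(\varphi)$.

Consider an $\eta$-run. The map $r\mapsto r(3-r^2)/2$ fixes 1 and has derivative zero there, so $|w_t|=1+O(\eta)$. The phase $\varphi_t=\arg w_t$ therefore advances by $\alpha+O(\eta)$ per step. The error $\Delta_t=|\zeta_j(t)-Z_j(\varphi_t)|$ starts at $O(\eta)$ and satisfies $\Delta_{t+1}\le\Delta_t/2+O(\eta)$. It follows that, uniformly in $t$ and $z$,
$$P_t(z)=P^\circ(z,\varphi_t)+O(\eta).$$
Together with (6), this proves (D1).

Given $\sigma$, Lemma 4.3 and continuity provide an open set $U$ with $\sigma\subset U\subset O$, an arc of phases, and a $\kappa>0$ such that $P^\circ\ge2\kappa$ on their product. Because $\alpha/\pi$ is irrational, there is a $T$ such that any $T$ consecutive points of any exact rotation orbit meet the middle third of this arc. When $T\eta$ is small, any $T$ consecutive phases $\varphi_t$ meet the arc itself. This proves (D2). □

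## 5 Network Architecture

### 5.1 Memory Cell

The cell moves a point $z=(x,y)$ in the rectangle $D=[-1,2]\times[-1,0]$, starting from $(v,-1)$. The coordinate $x$ holds the value. The point is pushed upward until it rests beneath a family of hanging obstacles. Obstacles occur at all scales and block sideways drift. Horizontal pushes act only inside them, so they leave the exact run untouched.

Trisect $[-1,2]$ repeatedly. A closed interval $I$ of *level* $k\ge0$ in this subdivision has length $3^{1-k}$. Write $(l_I,r_I)$ for its open middle third, and put $d_I=10^{-k-1}$.

Assign heights $h_I$ and $b_I=h_I-d_I$ recursively. The root has $h_I=0$. The two outer thirds of $I$ have $h=h_I$, and the middle third has $h=b_I$. Summing a geometric series gives $b_I>-1/9$ and
$$b_J\ge h_I-d_I/9\quad\text{whenever $J$ lies in an outer third of }I.\tag{7}$$

The *obstacle* of $I$ is $B_I=(l_I,r_I)\times(b_I,\infty)$. It contains two triangles and a bottom layer, which we collect into three open sets:
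$$O_\leftarrow=\bigcup_I\{0<x-l_I<y-b_I<2d_I\},$$
$$O_\rightarrow=\bigcup_I\{0<r_I-x<y-b_I<2d_I\},$$
$$O_\downarrow=\bigcup_I\,(l_I,r_I)\times(b_I,\,b_I+d_I/4).$$
The fourth open set is
$$O_\uparrow=\big((-3,3)\times(-2,0)\big)\setminus\overline{O_\downarrow}.$$
We identify the four arrows with unit vectors $e$.

**Lemma 5.1** *For each direction $e$, the set $O_e$ is disjoint from the closure of $O_{-e}$.*

Proof: The sets are open, so it suffices to show that opposite sets are disjoint. For the vertical pair this holds by definition. The two triangles of one interval are disjoint because $4d_I<r_I-l_I$.

If the obstacles of two different intervals overlap, then one interval, $J$, lies in the middle third of the other, $I$. A point in a triangle of $J$ has $y<h_J+d_J\le b_I+d_J$. Its coordinate $x$ is at distance at least $|J|/3>d_J$ from both $l_I$ and $r_I$. It therefore lies in neither triangle of $I$. □

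The cell contains a detector $P^e$ for each $O_e$. In one time step, it clips $z$ to $D$ and then performs
$$z\leftarrow\operatorname{clip}_D\big(z+P^e_t(z)\,e\big)\tag{8}$$
for the four directions in turn. It has $2+4\cdot12=50$ state neurons.

### 5.2 State Transition Module

A *gap* of $C$ is a component $(c,c')$ of $[0,1]\setminus C$. Let $V^-$ be the union of the open lower halves of the gaps, and let $V^+$ be the union of the open upper halves. Take detectors for $V^\pm\times(-1,1)$, and write $P^\pm_t(x)$ for their outputs at $(x,0)$.

The module has state neurons $X_{ij}$, initialized to the identity matrix. With a bar denoting clipping to $[0,1]$, it computes
$$Y_{ij}=\max_{k,a}\ E_a\cdot\big(\bar X_{ik}\otimes\theta_a(k,j)\big),\qquad X_{ij}\leftarrow Y_{ij}+P_t^+(Y_{ij})-P_t^-(Y_{ij}).\tag{9}$$
The maximum runs over the nonzero transitions into $j$, and an empty maximum is zero.

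The complete network also has $N$ memory cells, initialized to $R_1,\dots,R_N$. Let $\hat R_i$ be the content of the $i$-th cell, clipped to $[0,1]$. The neuron $x_j$ starts at $R_j$. In each step it receives $\max_i\hat R_i\otimes\bar X_{ij}$, evaluated on the newly computed values.

The total size is $O(N(N+m))$. The transition weights appear directly as parameters in (9). The weights of the two detectors also depend on them, through $C$.

## 6 Network Stability Analysis

### 6.1 Preliminaries

We first turn a run of the memory cell into a continuous path in $D$. The detectors receive no feedback from $z$, so Theorem 4.1 applies to each of them.

Split the move (8) into two parts. The first, called a *push*, has direction $e$ and length
$$\min\big(P_t^e(z),\ \tfrac12\operatorname{dist}(z,\mathbb R^2\setminus O_e)\big).$$
A push of positive length lies entirely in $O_e$. It also stays in $D$, because $O_e$ does not extend beyond $D$ in direction $e$. By (D1), the rest of the move has length $O(\eta)$.

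Thus the clipped states of an $\eta$-run are joined by a polygonal *path* in $D$. Each time step consists of pushes and of *errors*, and the errors have total length at most $\delta=O(\eta)$.

**Lemma 6.1** *For each segment $\sigma\subset O_e$, there are a neighborhood $U$ of $\sigma$ and an integer $T^*$ such that, for small $\eta$, no path stays in $U$ for $T^*$ consecutive steps.*

Proof: Take $U,\kappa,T$ from (D2). By Lemma 5.1, no push in direction $-e$ occurs in $U$. Any $T$ consecutive steps in $U$ therefore advance the path in direction $e$ by at least $\kappa-(T+1)\delta\ge\kappa/2$. Since $D$ is bounded, this can happen only a bounded number of times in succession. □

Let $Q$ be a compact axis-parallel rectangle. Call a side $\sigma$ with inward normal $\nu$ *sealed* if it is disjoint from $\overline{O_\nu}$ and contained in $O_e$ for some direction $e$. By Lemma 5.1, a side contained in $O_{-\nu}$ is sealed.

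**Lemma 6.2** *Let $\sigma$ be a sealed side of $Q$, and let $\gamma>0$. For small $\eta$, a path that meets $\sigma$ stays within $\gamma$ of $\sigma$ for as long as it then remains in $Q$.*

Proof: Shrink $\gamma$ so that the part of $Q$ within $\gamma$ of $\sigma$ misses $O_\nu$ and lies in the set $U$ of Lemma 6.1. In this strip, only errors can increase the distance from $\sigma$. To reach distance $\gamma$, the path would have to spend at least $\gamma/\delta-2$ consecutive whole steps in the strip. For small $\eta$, this exceeds $T^*$. □

### 6.2 Stability of the Memory Cell

We show that a path can neither penetrate an obstacle nor pass beneath it.

**Lemma 6.3** *Let $\Gamma$ be a compact subset of an obstacle $B_I$. For small $\eta$, no path meets $\Gamma$.*

Proof: We use induction on the level of $I$.

First, paths avoid $[l_I,r_I]\times[h_I+d_I/2,\infty)$ for small $\eta$. If $h_I=0$, this set lies outside $D$. Otherwise $h_I=b_J$ for an interval $J$ of lower level whose closed middle third contains $I$. The part of the set in $D$ is then a compact subset of $B_J$, and the induction hypothesis applies.

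Choose $\gamma\in(0,d_I/8)$ such that $\Gamma\subset[l_I+3\gamma,r_I-3\gamma]\times[b_I+4\gamma,\infty)$. Put
$$Q=[l_I+\gamma,\ r_I-\gamma]\times[b_I+2\gamma,\ h_I+d_I/2].$$
The left, right and bottom sides of $Q$ lie in $O_\leftarrow$, $O_\rightarrow$ and $O_\downarrow$, respectively, so they are sealed.

Paths start outside $Q$ and avoid its top side. By Lemma 6.2, a path in $Q$ is within $\gamma$ of one of the three sealed sides. Every point of $\Gamma$ lies either in the avoided region above $Q$ or in $Q$ at distance at least $2\gamma$ from those sides. □

**Lemma 6.4** *Fix an interval $I$. For small $\eta$, if $v$ is not in the interior of $I$, then no path reaches the vertical line through the midpoint of $I$.*

Proof: Suppose $v$ lies to the left; the other case is the mirror image. Let $x'$ be the midpoint of the left third of $I$, and let $x''$ be the midpoint of $I$. Put $y'=b_I+d_I/2$ and
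$$Q=[x',x'']\times[-3/2,\ y'].$$
The obstacles $B_J$ that meet the strip over the interior of $I$ are of three kinds.

1. The closed middle third of $J$ contains $I$. Then $b_J\ge h_I$.
2. $J$ lies in an outer third of $I$. Then $b_J\ge h_I-d_I/9$ by (7).
3. $J=I$, or $J$ lies in the middle third of $I$. Then $B_J$ lies over $(l_I,r_I)$, and its bottom layer lies below $b_I+d_I/4=y'-d_I/4$.

Obstacles of the first two kinds lie above $y'+d_I/4$. Hence a neighborhood of the top side of $Q$ misses $O_\downarrow$. The top side therefore lies in $O_\uparrow$ and is sealed.

A neighborhood of the left side misses every obstacle. So the left side lies in $O_\uparrow$ and misses $\overline{O_\rightarrow}$, and it is sealed as well. The bottom side lies outside $D$.

A path starts outside $Q$. Suppose it reaches the line $x=x''$, and consider the first such moment. Either $y\ge y'$, or the path has remained in $Q$ since it last met the top or left side. In the latter case, apply Lemma 6.2 with $\gamma=d_I/4<x''-x'$. The side must be the top side, and $y\ge y'-d_I/4$.

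In both cases the path meets $\{x''\}\times[b_I+d_I/4,\,0]$. This is a compact subset of $B_I$, contradicting Lemma 6.3. □

**Theorem 6.1** *There is a second-order rectified linear recurrent network with real weights and 50 state neurons that is a stable analog memory. That is, for every $\varepsilon>0$ there is an $\eta>0$ such that*
$$\sup_{t\ge0}|x(t)-v|\le\varepsilon$$
*for every $v\in[0,1]$ and every $\eta$-run.*

Proof: Use the cell of Section 5.1. Choose $k\ge1$ with $2\cdot3^{1-k}\le\varepsilon/2$. Choose $\eta\le\varepsilon/2$ so small that Lemma 6.4 holds for all of the finitely many intervals of level $k$.

For any $v\in[0,1]$, each of $[v-\varepsilon/2,v]$ and $[v,v+\varepsilon/2]$ contains an interval of level $k$. The path stays between the midpoints of these two intervals. Finally, $x(t)$ differs from its clipped value by at most $\eta$. □

### 6.3 Stability of the FFA Representation

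**Lemma 6.5** *In the state transition module, $X_{ij}(t)=W_{ij}(t)+o(1)$.*

Proof: Fix $\varepsilon\in(0,1)$. By Lemma 2.1, $C$ has a largest element $c_0\le\varepsilon$, and $C'=C\cap[c_0,1]$ is finite. Here let $\delta=O(\eta)$ bound the state noise plus the error term in (D1).

For $c\in C$, property (D1) gives $P_t^\pm(Y)\le\frac12|Y-c|+O(\eta)$. Hence in (9),
$$Y_{ij}\le c\ \Rightarrow\ X_{ij}(t+1)\le c+\delta,\qquad Y_{ij}\ge c\ \Rightarrow\ X_{ij}(t+1)\ge c-\delta.\tag{10}$$

*Upper bounds.* Define
$$u_t(c)=\max\big(\{0\}\cup\{X_{ij}(t)-c:\ W_{ij}(t)\le c\}\big).$$
We show that $u_t(c)=o(1)$ by downward induction over $c\in C'$. For $c=1$, this follows from (10).

Let $c<1$, and fix any $r>0$ with $(c,c+2r]\subset V^-$. For small $\eta$, the induction hypothesis gives $u_t(c')\le r$ for all $c'>c$ in $C$. Put $U_t=\max(r,u_t(c))$.

Suppose $W_{ij}(t+1)\le c$. Consider a transition from $k$ to $j$ on the current symbol, with weight $\theta$.

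- If $W_{ik}(t)\le c$, then $\bar X_{ik}\otimes\theta\le\bar X_{ik}\le c+U_t$.
- If $W_{ik}(t)=c'>c$, then $\bar X_{ik}\otimes\theta\le c'\otimes\theta+r\le c+r$.

Hence $Y_{ij}\le c+U_t$.

Take $\kappa$ and $T$ from (D2) for $P^-$ and the segment $[c+r,c+2r]\times\{0\}$. On $(c,c+2r]$, the output $P^+_t$ is only the error term of (D1). Together with (10), this shows that, as long as $U_t\le2r$,
$$U_{t+1}\le U_t+\delta\quad\text{at all times},$$
$$U_{t+1}\le\max(r,U_t-\kappa)+\delta\quad\text{at firing times}.$$
For small $\eta$, we have $U_0=r$ and $T\delta\le\min(\kappa,r)$. Each firing then brings $U_t$ back to at most $r+\delta$, and $U_t\le r+T\delta\le2r$ holds forever. Since $r$ can be arbitrarily small, $u_t(c)=o(1)$.

*Lower bounds.* For $c\in C'$ with $c>c_0$, define
$$u'_t(c)=\max\big(\{0\}\cup\{c-X_{ij}(t):\ W_{ij}(t)\ge c\}\big).$$
If $W_{ij}(t+1)\ge c$, some transition on the current symbol has $W_{ik}(t)=c'\ge c$ and $c'\otimes\theta\ge c$. Therefore $Y_{ij}\ge c-u'_t(c')$.

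Again use downward induction, starting at $c=1$. Fix $r>0$ with $[c-2r,c)\subset V^+$. For small $\eta$ we get $Y_{ij}\ge c-\max(r,u'_t(c))$. With the roles of $P^+$ and $P^-$ exchanged, the same two recurrences hold for $\max(r,u'_t(c))$. Thus $u'_t(c)=o(1)$.

If $W_{ij}(t)>c_0$, the two bounds give an error of $o(1)$. Otherwise $-\delta\le X_{ij}(t)\le c_0+o(1)$, and the error is at most $\varepsilon+o(1)$. Since $\varepsilon$ was arbitrary, the lemma follows. □

**Theorem 6.2** *Let an FFA have $N$ states, $m$ nonzero transitions, crisp input symbols, and max-min, max-product or max-Łukasiewicz composition. Then a second-order rectified linear recurrent network with real weights and size $O(N(N+m))$ stably represents it. The network makes one update per symbol and serves all start states $R\in[0,1]^N$.*

Proof: Use the network of Section 5.2. Theorem 6.1 gives $\hat R_i=R_i+o(1)$, and Lemma 6.5 gives $\bar X_{ij}=W_{ij}+o(1)$. The operations $\max$ and $\otimes$ are Lipschitz, so (1) yields $x_j(t)=\mu_j(t)+o(1)$. □

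Errors in the discriminant function count as noise. This lets us pass to the logistic function $g(u)=1/(1+e^{-u})$.

**Corollary 6.1** *For each network of Theorems 6.1 and 6.2, there is an architecture of second-order logistic neurons, larger by a constant factor, with the following property. For every $\varepsilon>0$ there are weights, an affine scaling for writing and reading values, and an $\eta'>0$ such that every $\eta'$-run has error at most $\varepsilon$ at all times.*

Proof: Let an activation $s$ represent the value $4H(s-\frac12)$. As $H\to\infty$,
$$4H\big(g(u/H)-\tfrac12\big)\to u,\qquad u\,g(Hu)\to u_+$$
uniformly on bounded sets.

Replace an identity neuron with input $u$ by $g(u/H)$. Replace a rectifier by the two neurons $g(u/H)$ and $g(Hu)$, and a third that encodes the product of $g(Hu)$ with the decoded value of $u$. All inputs remain polynomials of degree at most two. The decoded update map converges to the original one uniformly on bounded sets.

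Take a small tolerance $\eta$ that gives accuracy $\varepsilon$ in the original network. Its $\eta$-runs lie in a bounded set. Choose $H$ so that the two update maps differ there by at most $\eta/2$, and put $\eta'=\eta/(8H)$. By induction on time, every $\eta'$-run decodes to an $\eta$-run. □

## 7 Conclusions

One finite recurrent network can hold every value in $[0,1]$ indefinitely, with an error that vanishes with the noise. As a result, fuzzy automata under the three basic compositions have stable representations whose activations are the accumulated memberships. No determinization or rounding is needed. Theorem 3.1 shows that no fixed point encoding with sigmoidal or Gaussian radial basis neurons can do this in general.

The construction establishes what is possible, but it is not a practical design. The $k$-th instruction of a detector has strength at most of order $2^{-n_k}$, so high accuracy requires extremely small noise. It is open whether one finite network can achieve error $O(\eta^c)$ for some $c>0$.

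We also do not know whether Theorem 6.1 holds with rational weights or with first-order weights only. Rounding our weights gives any prescribed accuracy, but not all accuracies at once.

Finally, our input symbols are crisp, and arbitrary real values enter only through the start state. Whether one network can stably represent a max-min automaton that receives a new graded input at every step remains open.
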